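\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vote}{\mathit{Vote}}
\newcommand{\maj}{\mathit{Maj}}
\newcommand{\PE}{\mathit{PE}}

\begin{document}
\title{Every Hand Gets Dealt: A Short Proof of the Jury Theorem for Deliberating Jurors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Every Hand Gets Dealt}
\institute{}
\maketitle

\begin{abstract}
    We give a short, elementary proof of the jury theorem of Bauer and Haret.
    In their model, agents choose between two alternatives after independently
    drawing $k$ items, uniformly at random, from a fixed pool of evidence,
    and those who are outvoted disclose what they hold for their side.
    Our proof rests on the fact that, in a large group, every possible sample
    is very likely drawn by someone. It also covers the values of $k$ that their theorem leaves out:
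    with probability tending to one as the group grows, the better-supported alternative wins
    if $k$ exceeds the number of items for its rival, and loses otherwise.
\end{abstract}

\section{Introduction}\label{section:introduction}
Groups often talk before they vote, in the hope that what one member knows
will correct what another has missed. Yet discussion need not bring out
a fair sample of the available information \cite{Stasser1985}.
If those who speak are those who are losing, then the group hears one side at a time,
and a majority can be talked out of a correct opinion.

Bauer and Haret \cite{Bauer2026} recently made this danger precise.
In their model there are $m$ items of evidence, of which $\ell$ support an alternative $a$
and $r = m-\ell < \ell$ support an alternative $b$. Each of $n$ agents independently draws
a uniformly random set of $k$ items, and outvoted agents then disclose evidence over a series of rounds.
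Their jury theorem \cite[Theorem~1]{Bauer2026} concerns fixed $m$, $\ell$ and odd $k$.
It states that, with probability tending to $1$ as $n \to \infty$,
deliberation lasts at most two rounds, and selects $b$ if $k \leq r$ and $a$ if
\begin{equation}\label{equation:original-range}
    r < k < \frac{m(r-1)}{\ell}
    \qquad\text{or}\qquad
    k > \frac{m(r+1)}{\ell}.
\end{equation}
The proof, made up of five lemmas and three propositions, identifies the likely winner of each round.
This requires comparing hypergeometric probabilities term by term and
invoking a bound on the median of the hypergeometric distribution \cite{Cooper2010,Siegel2001}.
How much of this work is needed to find the \emph{final} winner?

\paragraph{Contributions.}
We prove the theorem with one probabilistic lemma and one deterministic proposition,
using no formula or estimate for the hypergeometric distribution.
There are three simplifications.
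The main one is that we never ask who wins round one when $k > r$.
If $a$ wins, its opponents have nothing left to say; if $b$ wins, the supporters of $a$
reveal everything and convince everyone. It is thus enough to exclude a tie,
and the median bound is no longer needed.
Second, we work on the event that every $k$-item set is drawn by some agent,
which reduces the question of what the dissenters know to a question about finite sets.
Third, we obtain the initial majority for $a$ from an injection instead of a calculation.

The shorter argument also proves more: $k$ need not be odd,
and condition~\eqref{equation:original-range} is relaxed to $k > r$.
With a few extra lines, the conclusion for $k > r$ extends to independent draws
from any fixed distribution that gives each $k$-item set positive probability.

\paragraph{Related Literature.}
The closest work is \cite{Bauer2026}, which contains the only earlier proof we know of.
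We take from it the model and the order of events: a majority for $a$,
disclosure for $b$, and possibly a rebuttal for $a$.
The observation that a large dissenting minority jointly holds all the evidence for its side
is also due to Bauer and Haret.
Their model builds on the disclosure protocols of Chingoma and Haret \cite{Chingoma2023};
other formal accounts of deliberation as evidence sharing appear in \cite{Dietrich2025,Ding2021}.

Our tools are classical. The step from individual to collective accuracy is the
Condorcet Jury Theorem \cite{Dietrich2023}, i.e., the Law of Large Numbers.
The others are the coupon collector's argument, an injection in the style of the reflection principle,
and the fact that a long run of coin tosses rarely ends in a tie (see, e.g., \cite{Feller1968}).
We prove the versions we need of these three.

\paragraph{Outline.}
We recall the model in Section~\ref{section:model} and derive the jury theorem in
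Section~\ref{section:jury-theorem}. Section~\ref{section:biased-sampling} treats non-uniform draws,
and Section~\ref{section:discussion} discusses the scope of the argument.
The Appendix contains the complete proofs.

\section{Model}\label{section:model}
We follow \cite{Bauer2026}. There are $n$ \emph{agents}, two \emph{alternatives} $a$ and $b$,
and a set $E$ of $m$ \emph{evidence items}. It is the disjoint union of
$A = \{a_1, \dots, a_\ell\}$, the evidence for $a$, and $B = \{b_1, \dots, b_r\}$, the evidence for $b$.
Throughout, $\ell > r = m-\ell$, so that $a$ is the better alternative.
The \emph{margin} of a set $S \subseteq E$ is
$$
    d(S) = |S \cap A| - |S \cap B|,
$$
and $S$ \emph{favors} $a$ if $d(S) > 0$ and \emph{favors} $b$ if $d(S) < 0$.

Fix $k \in \{1, \dots, m\}$ and call a $k$-element subset of $E$ a \emph{hand}.
Agent $i$ starts with a hand $H_i$, and $(H_1, \dots, H_n)$ is the \emph{deal}.
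Hands are drawn independently and, except in Section~\ref{section:biased-sampling}, uniformly.
We write $p_a$ and $p_b$ for the probabilities that a hand favors $a$ and $b$, respectively.

When a set $P \subseteq E$ is public, agent $i$ holds the evidence $H_i \cup P$ and votes for the
alternative it favors, abstaining if the margin is zero.
Let $\maj(P)$ be the result of this vote: the alternative with more votes, or a tie.

\emph{Deliberation} generates sets $\PE^0 \subseteq \PE^1 \subseteq \cdots$ of \emph{public evidence},
starting from $\PE^0 = \emptyset$. The \emph{collective decision} at round $t$ is $\maj(\PE^t)$.
If one alternative wins, the agents who voted for the other are \emph{dissenters};
after a tie, nobody dissents.
In round $t+1$ the dissenters disclose all items they hold for their own alternative that are not yet public,
and these are added to $\PE^t$ to form $\PE^{t+1}$.
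Deliberation \emph{terminates} at the first $t$ with $\PE^{t+1} = \PE^t$,
and $\vote^*(n)$ denotes the collective decision at that round.
An event holds \emph{with high probability} if its probability tends to $1$
as $n \to \infty$, with $m$, $\ell$ and $k$ fixed.

\begin{example}\label{example:tie}
    Let $\ell = 4$, $r = 2$ and $k = 3$, a case outside the range~\eqref{equation:original-range}.
    Of the twenty hands, four contain one item of $A$, twelve contain two, and four contain three.
    Suppose twenty agents hold one each. Then $a$ initially wins by $16$ votes to $4$,
    and the dissenters disclose $B$. The new vote is tied at $4$ to $4$, and deliberation stalls.

    Now add an agent with hand $\{a_1, a_2, a_3\}$. Round one goes to $a$, by $5$ to $4$, and this is final.
    Add instead an agent with hand $\{a_1, b_1, b_2\}$, and round one goes to $b$.
    But then the four remaining $a$-voters disclose $A$, and $a$ wins unanimously.
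\end{example}

\noindent
Whichever way the tie in Example~\ref{example:tie} is broken, the group ends up with $a$.
The next section turns this observation into a proof.

\section{A Jury Theorem, Dealt and Played}\label{section:jury-theorem}
All the randomness in the model is in the deal. We first list three properties
that the deal is likely to have, and then play out deliberation on any deal that has them.

\paragraph{The deal.}
We call a deal \emph{regular} if:
\begin{itemize}
    \item[\textnormal{(\textsf{a})}] every hand is held by some agent;
    \item[\textnormal{(\textsf{b})}] $\maj(\emptyset) = a$;
    \item[\textnormal{(\textsf{c})}] if $k > r$, then $\maj(B)$ is not a tie.
\end{itemize}
Note that (\textsf{c}) is about the vote that \emph{would} take place if exactly $B$ were public.
Since $B$ is a fixed set, the individual votes in it are independent,
and we never have to condition on the history of the discussion.

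\begin{lemma}\label{lemma:regular}
    If $\ell > r$ and hands are independent and uniform, the deal is regular with high probability.
\end{lemma}

\noindent
Intuitively, (\textsf{a}) holds because the number of hands stays fixed while the group grows.
For (\textsf{b}), exchanging each $b_j$ with $a_j$ turns a hand that favors $b$ into one that favors $a$,
and the spare items of $A$ make the comparison strict.
For (\textsf{c}), many independent votes are unlikely to split exactly in half, whatever their bias.

\paragraph{The play.}
From here on, no probabilities are involved.

\begin{proposition}\label{proposition:play}
    If $\ell > r$ and the deal is regular, deliberation terminates by round two.
    The winner is $a$ if $k > r$, and $b$ if $k \leq r$.
\end{proposition}

\noindent
Since every hand is present, the initial dissenters, if there are any, make all of $B$ public.
An agent keeps voting for $a$ after this exactly when their hand has more than $r$ items of $A$.
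For $k \leq r$ there are no such hands. For $k > r$ such hands cover $A$,
so their holders can overturn a victory for $b$.

Lemma~\ref{lemma:regular} and Proposition~\ref{proposition:play} immediately give the jury theorem.

\begin{theorem}\label{theorem:jury}
    Fix $m$, $\ell$ and $k$ with $m/2 < \ell \leq m$ and $1 \leq k \leq m$,
    and let hands be independent and uniform.
    If $k > m-\ell$, then $\lim_{n \to \infty} \Pr[\vote^*(n) = a] = 1$.
    Otherwise, $\lim_{n \to \infty} \Pr[\vote^*(n) = b] = 1$.
    In both cases, deliberation terminates by round two with high probability.
\end{theorem}

\noindent
Both ranges in~\eqref{equation:original-range} imply $k > r$, the second because $m \geq \ell$.
Hence Theorem~\ref{theorem:jury} contains \cite[Theorem~1]{Bauer2026}.

\section{Biased Sampling}\label{section:biased-sampling}
Uniformity is used above only to decide the initial vote. What happens without it?
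Say that a distribution over hands has \emph{full support} if every hand has positive probability.

\begin{proposition}\label{proposition:biased}
    Let $\ell > r$, and let hands be drawn independently from one fixed distribution with full support.
    With high probability, deliberation terminates by round two and:
    \begin{itemize}
        \item[\textnormal{(\textsf{i})}] if $k > r$, the winner is $a$;
        \item[\textnormal{(\textsf{ii})}] if $k \leq r$, the winner is $b$ when $p_a > p_b$, and $a$ when $p_a < p_b$.
    \end{itemize}
\end{proposition}

\noindent
So, for $k \leq r$, a large group ends up choosing the alternative that it first rejected.

This applies to the salience model simulated in \cite[Section~4]{Bauer2026},
where items are drawn one at a time without replacement,
with weight $s/\ell$ on each item of $A$ and $(1-s)/r$ on each item of $B$, provided $r \geq 1$ and $0 < s < 1$.
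Bauer and Haret observe that, for small $k$, lowering the salience of $a$ can help it win,
and explain this by its supporters becoming dissenters.
Part (\textsf{ii}) confirms this explanation in the limit.

\section{Discussion}\label{section:discussion}
The proof shows why the threshold is $k > m-\ell$: this is the condition under which
a single hand can outweigh the entire case for $b$.
Such hands need only exist, and how common they are does not affect the limit.
The further thresholds in~\eqref{equation:original-range} come from predicting the winner of round one.
That prediction is useful if discussion is cut short, and for it we refer to \cite{Bauer2026}.

Our results are asymptotic, with the pool of evidence held fixed.
Asking that every hand be dealt keeps the proof short, but it takes at least $\binom{m}{k}$ agents,
so the argument is not suited to estimating the accuracy of small committees.

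\section*{Appendix}

\begin{proof}[Lemma~\ref{lemma:regular}]
    It suffices to show that each of the three properties holds with high probability.

    (\textsf{a})
    A hand of probability $\pi > 0$ is missed by all agents with probability $(1-\pi)^n \to 0$,
    and there are finitely many hands.

    (\textsf{b})
    By the Law of Large Numbers, it is enough to show that more hands favor $a$ than $b$.
    Let $\sigma$ be the involution of $E$ that exchanges $a_j$ and $b_j$ for each $j \leq r$
    and fixes the \emph{spare} items $a_{r+1}, \dots, a_\ell$.
    A hand $H$ with $z$ spare items satisfies
    $$
        d(H) + d(\sigma H) = 2z \geq 0,
    $$
    so $\sigma$ maps the hands favoring $b$ injectively into the hands favoring $a$.
    This map is not onto. Indeed, let $H$ consist of the first $k$ items of the list
    $$
        a_{r+1}, \dots, a_\ell,\ a_1, b_1,\ \dots,\ a_r, b_r.
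    $$
    Then $z \geq 1$ and $d(H) \in \{z, z+1\}$.
    So $H$ favors $a$, while its preimage $\sigma H$ has margin at least $z - 1 \geq 0$ and does not favor $b$.

    (\textsf{c})
    Let $k > r$. The votes cast on the sets $H_i \cup B$ are independent and identically distributed.
    Some hand has more than $r$ items of $A$, so each agent has a fixed positive probability of not abstaining,
    and the number of non-abstainers tends to infinity in probability.
    A tie requires this number to be even, say $2h$.
    Given who the $2h$ non-abstainers are, each independently votes for $a$ with some common probability $q$,
    so the probability of a tie is
    $$
        \binom{2h}{h} \big(q(1-q)\big)^h
        \leq \binom{2h}{h} 4^{-h}
        = \prod_{j=1}^{h} \Big(1 - \frac{1}{2j}\Big),
    $$
    which tends to $0$ as $h \to \infty$.
    \qed
\end{proof}

\begin{proof}[Proposition~\ref{proposition:play}]
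    By (\textsf{b}), the initial dissenters are the agents whose hands favor $b$.

    \emph{Case $k \leq r$.}
    The hands contained in $B$ favor $b$ and cover $B$, so $\PE^1 = B$ by (\textsf{a}).
    Their holders still vote for $b$ at round one.
    Nobody votes for $a$, since everyone holds $r$ items of $B$ and at most $k \leq r$ items of $A$.
    Thus $b$ wins without dissent, and deliberation terminates.

    \emph{Case $k > r$.}
    If no hand favors $b$, deliberation terminates at once with $a$.
    Otherwise the hands favoring $b$ cover $B$, since permuting the items of $B$ preserves margins,
    and so $\PE^1 = B$ by (\textsf{a}). By (\textsf{c}), round one has a winner.
    If it is $a$, the dissenters have nothing new to disclose, and deliberation terminates.
    If it is $b$, every agent whose hand has at least $r+1$ items of $A$ dissents.
    These hands cover $A$, because $r + 1 \leq \min(k, \ell)$, so $\PE^2 = E$ by (\textsf{a}).
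    Everyone then votes for $a$, and deliberation terminates.
    \qed
\end{proof}

\noindent
This completes the proof of Theorem~\ref{theorem:jury}.
The remaining proof concerns only the extension in Section~\ref{section:biased-sampling}.

\begin{proof}[Proposition~\ref{proposition:biased}]
    The proofs of (\textsf{a}) and (\textsf{c}) in Lemma~\ref{lemma:regular}
    apply unchanged to any distribution with full support.
    Some hand favors $a$, as seen in the proof of (\textsf{b}).
    Hence the argument for (\textsf{c}), with $H_i$ in place of $H_i \cup B$,
    shows for every $k$ that $\maj(\emptyset)$ is not a tie, with high probability.
    Assume that these three events hold.

    If $\maj(\emptyset) = a$, the deal is regular and Proposition~\ref{proposition:play} applies.
    If $\maj(\emptyset) = b$, the holders of the hands favoring $a$ dissent.
    These hands cover $A$, since permuting the items of $A$ preserves margins.
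    So $\PE^1 = A$, everyone votes for $a$, and deliberation terminates.

    Thus deliberation terminates by round two, and $a$ wins unless $k \leq r$ and $\maj(\emptyset) = a$,
    in which case $b$ wins. This gives (\textsf{i}).
    It also gives (\textsf{ii}): by the Law of Large Numbers, with high probability
    $\maj(\emptyset)$ is $a$ when $p_a > p_b$, and $b$ when $p_a < p_b$.
    \qed
\end{proof}

\end{document}
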